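# Optimal first order algorithms without accumulation of errors, for convex minimization and monotone inclusions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the inclusion $0\in\nabla f(x)+M(x)+B(x)$ in a Hilbert space. Here $f$ is convex with $L$-Lipschitz gradient, $M$ is monotone and $K$-Lipschitz, and $B$ is maximal monotone with exactly computable resolvents. Every evaluation of $\nabla f$ or $M$ carries an arbitrary additive error of norm at most $\delta$. We construct a deterministic algorithm which, after $N$ evaluations, returns a point with residual at most $C(LR/N^2+KR/N+\delta)$, where $R$ is the initial distance to a solution. The algorithm uses $L$, $K$ and $N$, but neither $R$ nor $\delta$. The constant $C$ is absolute, though very large. This determines, up to constants, the deterministic minimax residual in infinite dimension for smooth convex minimization, Lipschitz monotone equations and nonexpansive fixed point problems with bounded errors. An anytime version drives the residual to zero as soon as the errors tend to zero. We also treat random errors, strongly monotone operators and weakly convex functions. The output is selected among many candidates, and we prove that a method with fixed coefficients and a prescribed output cannot have the same guarantee.

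**AMS subject classification** 47H05, 65K05, 65K15, 90C25, 90C60.

**Key words and phrases:** inexact oracle; accelerated methods; gradient norm; monotone inclusions; nonexpansive maps; Lyapunov analysis; errors.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space. Our subject is the numerical solution, from inexact data, of

$$\boxed{\,0\in A(x):=\nabla f(x)+M(x)+B(x)\,}\tag{1.1}$$

Except in Section 5, we work under the assumption

$$(\mathrm H)\quad\begin{cases}f:\mathcal H\to\mathbb R\text{ is convex, and }\nabla f\text{ is }L\text{-Lipschitz},\\ M:\mathcal H\to\mathcal H\text{ is monotone and }K\text{-Lipschitz},\quad L+K>0,\\ B:\mathcal H\rightrightarrows\mathcal H\text{ is maximal monotone}.\end{cases}$$

Then $A$ is maximal monotone. For $t>0$, its resolvent is $J_t=(\mathrm{Id}+tA)^{-1}$ and its Yosida approximation is $A_t=(\mathrm{Id}-J_t)/t$. The map $A_t$ is $1/t$-Lipschitz and vanishes at the zeros of $A$, and $A_t(z)\in A(J_tz)$. We measure accuracy by the residual $\operatorname{res}(x)=\operatorname{dist}(0,A(x))$, which equals $\|\nabla f(x)\|$ when $M=B=0$.

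An *evaluation* at $x$ returns $\widetilde\nabla f(x)=\nabla f(x)+e$ or $\widetilde M(x)=M(x)+e$. The successive errors $e_1,e_2,\dots$ are arbitrary, and may be chosen by an adversary who knows the algorithm. All other operations, including the resolvents of $B$, are exact. The letters $C,c$ denote positive absolute constants.

**Errors and dry friction.** The classical perturbation results for Nesterov's method assume $\sum_kk\|e_k\|<+\infty$ [4, 17]. Adly, Attouch and Le [1] introduced an inertial algorithm with dry friction for which $\nabla f(x_k)\to0$ provided only that $e_k\to0$. Their perturbation is an external force, absorbed by the friction threshold, while the gradients are exact. Their algorithm eventually coincides with steepest descent, so it is not accelerated. They ask whether the regime of Nesterov's method can be covered [1, Remark 6.2], and they describe speed and robustness as competing goals.

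For some error models the competition is real. Accumulation is unavoidable for fast methods with the oracle of Devolder, Glineur and Nesterov [8], and a fixed relative error rules out the rate $1/N^2$ [20]. For additive errors, d'Aspremont [3] showed that they need not accumulate in the *function values* on a bounded domain. A small gap in values gives only a weak bound on the gradient, however. For the gradient, the benchmark is steepest descent with step $1/L$, which satisfies

$$\frac1N\sum_{k=0}^{N-1}\|\nabla f(x_k)\|^2\le\frac{2L(f(x_0)-\inf f)}N+\frac1N\sum_{k=1}^{N}\|e_k\|^2.\tag{1.2}$$

We ask whether a method with the optimal rate can have an error term of this form.

**Optimal rates for the residual.** Let $R$ be the distance from $x_0$ to the solution set. With exact data, the optimal residual is of order $LR/N^2$ for smooth convex minimization [11, 12, 15]. It is of order $KR/N$ for monotone equations and $R/N$ for nonexpansive maps [14, 16, 21].

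The inexact analyses of anchoring methods in [9, 13] require errors that decrease along the iterations. Recursive regularization, due to Allen-Zhu [2] and developed in [6, 12], is more stable. It solves a chain of about $\log N$ proximal problems with geometrically decreasing parameters. Each may add a term of order $\delta=\max_k\|e_k\|$ to the residual, which leads to an error term $\delta\log N$. We know of no earlier method, for any of the three classes, that combines the optimal rate with an error term $O(\delta)$.

**A gap function.** We measure the distance of a pair $(y,g)$ to the graph of $A$ by

$$\Phi_\tau(y,g)=\sup_{h\in A(u)}\big\{\langle g-h,u-y\rangle-\tau\|g-h\|^2\big\},\qquad\tau\ge0,$$

the supremum being over all pairs $(u,h)$ in the graph. For $\tau=0$ this is Fitzpatrick's gap [10], and (ii) below is then the transportation formula of Burachik, Sagastizábal and Svaiter [5]. For finite families, a bar denotes the arithmetic mean, $\operatorname{Cov}(g,y)$ is the mean of $\langle g_i-\bar g,y_i-\bar y\rangle$, and $\operatorname{Var}(g)=\operatorname{Cov}(g,g)$.

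**Lemma 1.1** *Let $A$ be maximal monotone.*

(i) *$\Phi_\tau$ is nonincreasing in $\tau$, $\Phi_\tau\ge0$ for $\tau>0$, and $\Phi_0=0$ on the graph of $A$.*

(ii) $\Phi_\tau(\bar y,\bar g)\le\overline{\Phi_\tau(y_i,g_i)}+\operatorname{Cov}(g,y)+\tau\operatorname{Var}(g)$.

(iii) $\Phi_{\tau+\sigma}(y',g)\le\Phi_\tau(y,g)+\|y-y'\|^2/(4\sigma)$ *for $\sigma>0$.*

**Proof.** For $\tau>0$, Minty's theorem gives a pair of the graph with $u+\tau h=y+\tau g$. The expression in braces vanishes there. The rest of (i) is immediate. For (ii), fix $(u,h)$. The expression in braces at $(\bar y,\bar g)$ equals its mean over the family plus $\operatorname{Cov}(g,y)+\tau\operatorname{Var}(g)$. Item (iii) is Young's inequality. ■

**Presentation of the results.** Our main result, Theorem 3.1, gives under (H) an algorithm which uses at most $N$ evaluations and whose output satisfies

$$\operatorname{res}(\hat x)\le C\Big(\frac{LR}{N^2}+\frac{KR}N+\max_k\|e_k\|\Big).\tag{1.3}$$

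It also gives the accelerated counterpart of (1.2), with the mean square of the errors. Each term in (1.3) has the optimal order. Thus, for additive errors and the residual, any trade-off between speed and robustness is confined to absolute constants. Our algorithm does not discretize the dynamic of [1], and its constants are too large for practical use.

The construction starts from a simple observation. A constant error amounts to a translation of $A$, so it should be paid for only once. We arrange proximal computations in a tree in such a way that each node pays only for the *variance* of the errors among its children. These variances add up to at most the mean square error at the leaves, whatever the depth. The full tree is too expensive. However, along most branches the proximal parameter decreases very quickly, and the other branches can be cut.

The point $\hat x$ is selected among the leaves by an observable test. Theorem 6.2 shows that a method with fixed coefficients, a prescribed output and the optimal rate must amplify errors by a factor of order at least $\sqrt{\log N}$.

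**Contents.** Section 2 introduces the recursion and proves its stability for any maximal monotone operator. Section 3 specifies the leaves and proves the main theorem. Section 4 covers the convex and monotone cases, with lower bounds, and Section 5 covers weakly convex functions. Section 6 deals with vanishing errors, random errors and prescribed outputs. Section 7 concludes.

## 2 Stability properties of the (RPA) algorithm

Fix

$$\ell=2^{10},\qquad s=2^{-26},\qquad b=2^{58},\qquad D=b\ell=2^{68},$$

so that $s\ell^2=1/64$ and $sb=64/s$. The following procedure, Recursive Proximal Averaging, estimates $A_t(z)$ from an initial guess $p$.

> **(RPA)** with arguments $(z,p,t)$.
>
> If the call is a leaf, return a vector $q$ supplied by an auxiliary solver.
>
> Otherwise set $p_1=p$ and $t_j=2^{1-j}st$. For $i=1,\dots,b$:
>
> 1. Set $y_{i0}=z-tp_i$ and $q_{i0}=p_i$.
> 2. For $j=1,\dots,\ell$, set
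> $$z_{ij}=y_{i,j-1}+t_jq_{i,j-1},\qquad q_{ij}=\mathrm{RPA}(z_{ij},q_{i,j-1},t_j),\qquad y_{ij}=z_{ij}-t_jq_{ij}.$$
> 3. Set $p_{i+1}=(1-s)p_i+\frac s\ell\sum_{j=1}^\ell q_{ij}$.
>
> Return $q=\frac1D\sum_{i=1}^b\sum_{j=1}^\ell q_{ij}$.

Step 2 is a short chain of recursive regularization. Step 3 is a correction in the spirit of the hybrid proximal extragradient method [18], driven by the mean over the whole chain.

The calls form a tree in which every internal node has $D$ children. A node $\nu$ has arguments $(z_\nu,p_\nu,t_\nu)$ and output $q_\nu$. Its weight is $\pi_\nu=D^{-k}$, where $k$ is its depth. We write $\mathcal L$ for the set of leaves. In a finite tree, $\sum_{\nu\in\mathcal L}\pi_\nu=1$.

### 2.1 Lyapunov analysis

The constants in the next estimate do not depend on the depth of the tree.

**Theorem 2.1** *Let $A$ be maximal monotone. Run* (RPA) *from $(z,p,t)$ along any finite tree, with arbitrary outputs at the leaves. Set $g^*=A_t(z)$, and $g_\nu=A_{t_\nu}(z_\nu)$ for $\nu\in\mathcal L$. Then*

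$$\sum_{\nu\in\mathcal L}\pi_\nu\|g_\nu-g^*\|^2\le\frac12\|p-g^*\|^2+\sum_{\nu\in\mathcal L}\pi_\nu\Big(\frac{48}s\|q_\nu-g_\nu\|^2-\frac14\|q_\nu-p_\nu\|^2\Big).\tag{2.1}$$

**Proof.** At an internal node, define $g_\nu$ as the mean of its values at the children. At every node, set

$$a_\nu=q_\nu-g_\nu,\qquad y_\nu=z_\nu-t_\nu q_\nu,\qquad I_\nu=\|q_\nu-p_\nu\|^2,$$

$$E_\nu=\frac1{t_\nu}\Phi_{t_\nu/4}(y_\nu,g_\nu),\qquad U_\nu=E_\nu-\frac s{64}I_\nu .$$

At an internal node, $q_\nu$ and $a_\nu$ are also the means of their values at the children. At a leaf we have $y_\nu=J_{t_\nu}z_\nu-t_\nu a_\nu$, so Lemma 1.1 (i) and (iii) give

$$E_\nu\le\|a_\nu\|^2\qquad(\nu\in\mathcal L).\tag{2.2}$$

In steps 1 to 4 we fix an internal node $\nu$, write $z=z_\nu$ and $t=t_\nu$, and index its children by $(i,j)$. Means and covariances are taken over the $D$ children, with $p_i$ regarded as a function of $(i,j)$. Set

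$$G=\operatorname{Var}(g),\quad Q=\operatorname{Var}(q),\quad V=\operatorname{Var}(a),\quad P=\frac1b\sum_{i=1}^b\|p_i-q_\nu\|^2,\quad I'=\|p_{b+1}-q_\nu\|^2 .$$

We will prove the Lyapunov inequality

$$U_\nu+\frac s{16}G\le\bar U+2V.\tag{2.3}$$

The argument also shows, by induction from the leaves, that every $E_\nu$ is finite.

1) **Estimate along a chain.** Let $j\ge2$, and let $\Delta$ denote the increment from child $(i,j-1)$ to child $(i,j)$. Then $\Delta y=-t_j\Delta q$ and $I_{ij}=\|\Delta q\|^2$. Apply Lemma 1.1 (i) and (ii) to these two children, with $\tau=t_{j-1}/4=t_j/2$:

$$0\le\frac12\big(2t_jE_{i,j-1}+t_jE_{ij}\big)-\frac{t_j}4\langle\Delta g,\Delta q\rangle+\frac{t_j}8\|\Delta g\|^2.$$

Since $2\langle\Delta g,\Delta q\rangle-\|\Delta g\|^2=\|\Delta q\|^2-\|\Delta a\|^2$, this reads

$$I_{ij}\le\|\Delta a\|^2+8E_{i,j-1}+4E_{ij}.$$

We bound $\|\Delta a\|^2$ by $2\|a_{ij}-a_\nu\|^2+2\|a_{i,j-1}-a_\nu\|^2$ and sum, obtaining

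$$\frac1D\sum_i\sum_{j\ge2}I_{ij}\le4V+12\bar E.\tag{2.4}$$

Summing the increments of $y$ from $y_{i0}=z-tp_i$ gives

$$y_{ij}=z-t\big((1-s)p_i+sq_{ij}-s\xi_{ij}\big),\qquad\xi_{ij}=\sum_{k=2}^j(1-2^{1-k})(q_{ik}-q_{i,k-1}).\tag{2.5}$$

Let $X$ be the mean of $\|\xi_{ij}\|^2$. By the Cauchy–Schwarz inequality and (2.4), $X\le\ell^2(4V+12\bar E)$. Since $s\ell^2=1/64$,

$$4sX\le\tfrac14V+\tfrac34\bar E.\tag{2.6}$$

2) **Estimate of the outer loop.** With $\bar q_i=\frac1\ell\sum_jq_{ij}$, we have

$$p_{i+1}-q_\nu=(1-s)(p_i-q_\nu)+s(\bar q_i-q_\nu).$$

Take squared norms and average over $i$. The mean of $\|\bar q_i-q_\nu\|^2$ is at most $Q$, so

$$P+\frac{I'-I_\nu}b\le(1-s)^2P+2s(1-s)\operatorname{Cov}(q,p)+s^2Q.$$

Dividing by $2s$, we get

$$(1-s)\operatorname{Cov}(q,p)\ge\Big(1-\frac s2\Big)P-\frac s2Q+\frac s{128}(I'-I_\nu).\tag{2.7}$$

Averaging the recursion itself gives $q_\nu-\bar p=(p_{b+1}-p_1)/(sb)$. Hence

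$$\|q_\nu-\bar p\|^2\le2\Big(\frac s{64}\Big)^2(I'+I_\nu)\le\frac s{128}(I'+I_\nu).\tag{2.8}$$

3) **Estimate of $E_\nu$.** By (2.5) and $g=q-a$,

$$\frac1t\operatorname{Cov}(g,y)=-(1-s)\operatorname{Cov}(q,p)+(1-s)\operatorname{Cov}(a,p)-s\operatorname{Cov}(g,q)+s\operatorname{Cov}(g,\xi).$$

We use (2.7) together with

$$|\operatorname{Cov}(a,p)|\le\tfrac14P+V,\qquad\operatorname{Cov}(g,q)=\tfrac12(G+Q-V),\qquad\operatorname{Cov}(g,\xi)\le\tfrac18G+2X.$$

The terms in $Q$ cancel. Since $s\le1/2$, we obtain

$$\frac1t\operatorname{Cov}(g,y)+\frac s4G\le-\frac12P-\frac s8G+\frac54V+2sX+\frac s{128}(I_\nu-I').\tag{2.9}$$

Formula (2.5) also gives $(\bar y-y_\nu)/t=(1-s)(q_\nu-\bar p)+s\bar\xi$. By convexity of the squared norm and (2.8),

$$\frac{\|\bar y-y_\nu\|^2}{(1-s)t^2}\le\frac s{128}(I'+I_\nu)+2sX.\tag{2.10}$$

Since $t_j\le st$, each child satisfies $\Phi_{st/4}(y_{ij},g_{ij})\le stE_{ij}$. Apply Lemma 1.1 (ii) with $\tau=st/4$, and then (iii) with $\sigma=(1-s)t/4$:

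$$E_\nu\le s\bar E+\frac1t\operatorname{Cov}(g,y)+\frac s4G+\frac{\|\bar y-y_\nu\|^2}{(1-s)t^2}.$$

Inserting (2.9), (2.10) and (2.6) yields

$$U_\nu+\frac12P+\frac s8G\le\frac32V+\Big(\frac34+s\Big)\bar E.\tag{2.11}$$

4) **Estimate of $\bar I$.** We have $I_{i1}=\|q_{i1}-p_i\|^2$, so $\frac1D\sum_iI_{i1}\le2Q+2P$. Together with $Q\le2G+2V$ and (2.4), this gives

$$\bar I\le4G+2P+8V+12\bar E.$$

Multiply by $s/64$ and add to (2.11):

$$U_\nu+\Big(\frac12-\frac s{32}\Big)P+\frac s{16}G\le\Big(\frac32+\frac s8\Big)V+\Big(\frac34+\frac{19s}{16}\Big)\bar E-\frac s{64}\bar I.$$

As $\bar E\ge0$, this implies (2.3).

5) **Summation over the tree.** Let $o$ be the root. By the law of total variance, the sum of $\pi_\nu G$ over the internal nodes equals $\sum_{\mathcal L}\pi_\nu\|g_\nu-g_o\|^2$. The same holds for $V$ and $a$. Multiply (2.3) by $\pi_\nu$ and sum. The terms $U$ telescope, and (2.2) gives

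$$U_o+\frac s{16}\sum_{\mathcal L}\pi_\nu\|g_\nu-g_o\|^2\le\sum_{\mathcal L}\pi_\nu\Big(3\|a_\nu\|^2-\frac s{64}I_\nu\Big)-2\|a_o\|^2.\tag{2.12}$$

Let $(z,p,t)$ again denote the arguments of the root. Testing the supremum in $E_o$ with $(J_tz,g^*)$, we find

$$E_o\ge\langle g_o-g^*,q_o-g^*\rangle-\tfrac14\|g_o-g^*\|^2=\tfrac14\|g_o-g^*\|^2+\tfrac12\|q_o-g^*\|^2-\tfrac12\|a_o\|^2.$$

Since $I_o\le2\|q_o-g^*\|^2+2\|p-g^*\|^2$, it follows that

$$U_o\ge\frac s{16}\|g_o-g^*\|^2-\frac12\|a_o\|^2-\frac s{32}\|p-g^*\|^2.$$

Insert this in (2.12), use $g_o=\sum_{\mathcal L}\pi_\nu g_\nu$, and multiply by $16/s$. This is (2.1). ■

### 2.2 Pruning the tree

Fix an integer $m\ge0$, and let $T$ be the parameter $t$ of the root. We adopt the following rule:

$$\text{a node }\nu\text{ of depth }k\text{ is internal if and only if }\ k<m\ \text{ and }\ t_\nu\le TD^{-2k}.\tag{2.13}$$

The resulting tree depends only on $m$. Let $\mathcal T$ be the set of its leaves of depth $m$.

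**Proposition 2.1** *Every node of depth $k$ satisfies $t_\nu\le TD^{2-2k}$. Moreover, $|\mathcal T|\ge D^m/2$.*

**Proof.** The first claim is clear at the root. Elsewhere it follows from (2.13) applied to the parent.

A node reached through the chain indices $j_1,\dots,j_k$ has parameter $T\,2^{-25k-j_1-\dots-j_k}$. Since $D^2=2^{136}$, a leaf of depth $k<m$ must satisfy $k\ge1$ and $j_1+\dots+j_k<111k$. There are at most $\binom{111k}k\le(111e)^k$ such sequences of positive integers. Each corresponds to at most $b^k$ nodes, of total weight at most $\ell^{-k}$.

Now $111e/\ell<1/3$. The leaves of depth less than $m$ therefore have total weight at most $\sum_{k\ge1}3^{-k}=1/2$. ■

## 3 Combining with Nesterov acceleration

### 3.1 The solver at the leaves

At the leaves we use Tseng's forward-backward-forward step [19], with an acceleration of the gradient part similar to that of Chen, Lan and Ouyang [7]. Set $\gamma=2^{36}$. For a budget of $n$ steps, define

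$$\mu=\frac1t,\qquad\Lambda_k=\gamma t\,\frac{k(k+1)}{n(n+1)},\qquad\lambda_k=\Lambda_k-\Lambda_{k-1},\qquad\alpha_k=\frac{\lambda_k}{\Lambda_k},\qquad\beta_k=\frac{1+\mu\Lambda_{k-1}}{\lambda_k}.$$

> **(AFBF)** with arguments $(z,p,t)$.
>
> Initialize: $\bar u_0=v_0=z-tp$. For $k=1,\dots,n$:
>
> 1. $w_k=(1-\alpha_k)\bar u_{k-1}+\alpha_kv_{k-1}$.
> 2. $u_k$ solves $0\in\widetilde\nabla f(w_k)+\widetilde M(v_{k-1})+B(u_k)+\mu(u_k-z)+\beta_k(u_k-v_{k-1})$.
> 3. $v_k=u_k-\big(\widetilde M(u_k)-\widetilde M(v_{k-1})\big)/(\beta_k+\mu)$.
> 4. $\bar u_k=(1-\alpha_k)\bar u_{k-1}+\alpha_ku_k$.
>
> Return $q=(z-v_n)/t$.

The value $\widetilde M(v_{k-1})$ is computed once. Each iteration thus uses three evaluations and one resolvent of $B$. Set

$$\theta(n)=\frac1{8\gamma}\Big(\frac L{n^2}+\frac Kn\Big)^{-1}.$$

**Lemma 3.1** *Assume* (H) *and $t\le\theta(n)$. Let $S$ be the sum of the squared norms of the $3n$ errors in* (AFBF)*. Then*

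$$\|q-A_t(z)\|^2\le\frac4\gamma\|q-p\|^2+\frac{24S}n.\tag{3.1}$$

**Proof.** Let $x^*=J_tz$ and $f_*(x)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle\ge0$. Fix $k$, drop this index, and write $v=v_{k-1}$ and $v^+=v_k$. Let $e,e',e''$ be the errors in $\widetilde\nabla f(w)$, $\widetilde M(v)$ and $\widetilde M(u)$. Set $d=\widetilde M(u)-\widetilde M(v)$.

The definition of $u$ gives

$$\beta(v-u)+d-e-e''-\nabla f(w)\in(M+B)(u)+\mu(u-z).$$

The operator on the right is $\mu$-strongly monotone, and its value at $x^*$ contains $-\nabla f(x^*)$. With Young's inequality, we deduce

$$\begin{aligned}\langle\nabla f_*(w),u-x^*\rangle&\le\langle\beta(v-u)+d,u-x^*\rangle-\frac\mu2\|u-x^*\|^2+\frac t2\|e+e''\|^2\\&=\frac\beta2\|v-x^*\|^2-\frac{\beta+\mu}2\|v^+-x^*\|^2-\frac\beta2\|u-v\|^2+\frac{\|d\|^2}{2(\beta+\mu)}+\frac t2\|e+e''\|^2.\end{aligned}$$

Since $\beta+\mu\ge\max\{1/\lambda,1/t\}$,

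$$\frac{\|d\|^2}{2(\beta+\mu)}\le\lambda K^2\|u-v\|^2+t\|e''-e'\|^2.$$

Next, $\bar u_k-w=\alpha(u-v)$. The descent lemma and the convexity of $f_*$ therefore give

$$\Lambda_kf_*(\bar u_k)\le\Lambda_{k-1}f_*(\bar u_{k-1})+\lambda\langle\nabla f_*(w),u-x^*\rangle+\frac{L\alpha\lambda}2\|u-v\|^2.$$

We have $\lambda\beta\ge1$, $\alpha\lambda\le4\gamma t/n^2$ and $\lambda\le2\gamma t/n$. The condition $t\le\theta(n)$ thus ensures that $L\alpha\lambda/2+\lambda^2K^2\le\lambda\beta/2$.

Set $\mathcal E_k=\Lambda_kf_*(\bar u_k)+\frac12(1+\mu\Lambda_k)\|v_k-x^*\|^2$. The three estimates above combine into

$$\mathcal E_k\le\mathcal E_{k-1}+3\lambda t\big(\|e\|^2+\|e'\|^2+\|e''\|^2\big).$$

Sum over $k$, use $\mu\Lambda_n=\gamma$, and divide by $\gamma t^2/2$:

$$\|q-A_t(z)\|^2\le\frac1\gamma\|p-A_t(z)\|^2+\frac{12S}n.$$

Finally, $\|p-A_t(z)\|^2\le2\|q-p\|^2+2\|q-A_t(z)\|^2$ and $\gamma\ge4$, which yields (3.1). ■

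### 3.2 The main result

Given $N\ge5$, let $m$ be the largest integer with $5D^m\le N$, and set $T=\theta(D^m)/D^2$. Since $D^m>N/(5D)$,

$$\frac1T\le C\Big(\frac L{N^2}+\frac KN\Big).\tag{3.2}$$

> **(RPA-acc)**
>
> Initialize: $x_0\in\mathcal H$.
>
> 1. Run (RPA) from $(x_0,0,T)$ with the rule (2.13). At a leaf of depth $k$, use (AFBF) with $n=D^{m-k}$.
> 2. For each $\nu\in\mathcal T$, compute
> $$x_\nu=(\mathrm{Id}+t_\nu B)^{-1}\big(z_\nu-t_\nu\widetilde\nabla f(z_\nu)-t_\nu\widetilde M(z_\nu)\big),\qquad\rho_\nu=\|z_\nu-x_\nu\|/t_\nu.$$
> 3. Return a candidate $\hat x=x_\nu$ for which $\rho_\nu$ is smallest.

**Theorem 3.1** *Assume* (H)*. The algorithm* (RPA-acc) *uses at most $N$ evaluations and $N$ resolvents of $B$. For arbitrary errors, with $\delta=\max_k\|e_k\|$, the following properties hold:*

(i) $\displaystyle\frac1{|\mathcal T|}\sum_{\nu\in\mathcal T}\operatorname{res}(x_\nu)^2\le C\Big(\|A_T(x_0)\|^2+\frac1N\sum_k\|e_k\|^2\Big)$.

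(ii) $\operatorname{res}(\hat x)\le C\big(\|A_T(x_0)\|+\delta\big)$.

(iii) *If $A$ has a zero within distance $R$ of $x_0$, then $\|A_T(x_0)\|\le C(LR/N^2+KR/N)$. In particular,* (1.3) *holds.*

**Proof.** The leaf $\nu$ performs $n_\nu=\pi_\nu D^m$ iterations of (AFBF), and these numbers add up to $D^m$. Including the candidates, there are at most $5D^m$ evaluations and $2D^m$ resolvents.

By Proposition 2.1, a leaf of depth $k$ satisfies

$$t_\nu\le\theta(D^m)D^{-2k}\le\theta(D^{m-k}),$$

so Lemma 3.1 applies to it. Insert (3.1) in (2.1). The terms $\|q_\nu-p_\nu\|^2$ have a nonpositive total coefficient, because $\frac{48}s\cdot\frac4\gamma=\frac3{16}<\frac14$. Since $\pi_\nu/n_\nu=D^{-m}$, we obtain

$$\sum_{\nu\in\mathcal L}\pi_\nu\|g_\nu-A_T(x_0)\|^2\le\frac12\|A_T(x_0)\|^2+\frac{1152}{sD^m}\sum_k\|e_k\|^2.$$

The leaves of $\mathcal T$ have equal weights, whose sum is at least $1/2$. Therefore

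$$\frac1{|\mathcal T|}\sum_{\nu\in\mathcal T}\|g_\nu\|^2\le C\Big(\|A_T(x_0)\|^2+\frac1N\sum_k\|e_k\|^2\Big).\tag{3.3}$$

Let $\nu\in\mathcal T$ and $F=\nabla f+M$. Let $\varepsilon_\nu$ be the sum of the two errors made in computing $x_\nu$. We have $t_\nu\le\theta(1)\le1/(L+K)$ and

$$J_{t_\nu}z_\nu=(\mathrm{Id}+t_\nu B)^{-1}\big(z_\nu-t_\nu F(J_{t_\nu}z_\nu)\big).$$

The resolvent of $B$ is nonexpansive, so $\|x_\nu-J_{t_\nu}z_\nu\|\le t_\nu(\|g_\nu\|+\|\varepsilon_\nu\|)$. Moreover,

$$\frac{z_\nu-x_\nu}{t_\nu}+F(x_\nu)-F(z_\nu)-\varepsilon_\nu\in A(x_\nu).$$

Consequently,

$$\rho_\nu\le2\|g_\nu\|+\|\varepsilon_\nu\|,\qquad\operatorname{res}(x_\nu)\le2\rho_\nu+\|\varepsilon_\nu\|.\tag{3.4}$$

Since $|\mathcal T|\ge N/(10D)$, (i) follows from (3.3) and (3.4). The selection rule and (3.4) give $\operatorname{res}(\hat x)\le4\min_{\nu\in\mathcal T}\|g_\nu\|+6\delta$, and (ii) follows from (3.3). Finally, $\|A_T(x_0)\|\le R/T$, and (3.2) gives (iii). ■

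**Remark 3.1** When $B=0$, every query point and every candidate is $x_0$ plus a linear combination of the previous answers. The coefficients depend only on $L$, $K$ and $N$. The final selection is the only adaptive operation.

## 4 The convex and monotone cases

In Sections 4 and 5, all errors have norm at most $\delta$.

### 4.1 General case

**Theorem 4.1** *Let $R\in[0,+\infty]$ bound the distance from $x_0$ to the solution set, and let $\hat x$ be the output of* (RPA-acc)*.*

(i) *Let $\Psi=f+\varphi$, where $f$ is convex with $L$-Lipschitz gradient and $\varphi$ is proper, convex and lower semicontinuous. Take $M=0$ and $B=\partial\varphi$. With $\Delta=\Psi(x_0)-\inf\Psi$,*
$$\operatorname{dist}(0,\partial\Psi(\hat x))\le C\Big(\min\Big\{\frac{LR}{N^2},\frac{\sqrt{L\Delta}}N\Big\}+\delta\Big).$$

(ii) *If $A=M$ is monotone and $K$-Lipschitz, then $\|M(\hat x)\|\le C(KR/N+\delta)$.*

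(iii) *If $\mathcal S:\mathcal H\to\mathcal H$ is nonexpansive and $A=M=\mathrm{Id}-\mathcal S$, then $\|\hat x-\mathcal S\hat x\|\le C(R/N+\delta)$.*

**Proof.** Apply Theorem 3.1, with $K=2$ in (iii). In (i), the definition of the proximal point gives $\Psi(J_Tx_0)+\frac T2\|A_T(x_0)\|^2\le\Psi(x_0)$. Hence $\|A_T(x_0)\|^2\le2\Delta/T$. ■

**Proposition 4.1** *Let $\mathcal H$ be infinite-dimensional, $0<R<+\infty$ and $N\ge5$. Among deterministic algorithms using $N$ evaluations, the minimax residual is, up to absolute constants:*

- *$LR/N^2+\delta$ in case* (i) *with $\varphi=0$, if $\delta\le LR$;*
- *$KR/N+\delta$ in case* (ii)*, if $\delta\le KR$;*
- *$R/N+\delta$ in case* (iii)*, if $\delta\le R$.*

**Proof.** Only the lower bounds remain. We use two known results about deterministic algorithms making $N$ exact evaluations. For each such algorithm there is a convex quadratic as in (i) on which the output has gradient norm at least $cLR/N^2$ [15]. There is also a nonexpansive map as in (iii) on which the output has residual at least $cR/N$ [16]. Taking $M=\frac K2(\mathrm{Id}-\mathcal S)$ gives the bound $cKR/N$ in (ii).

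For the term $\delta$, fix a unit vector $u$. Let $\phi$ be a primitive of $\xi\mapsto\max\{-\delta,\min\{L\xi,\delta\}\}$, and set $f_\pm(x)=\phi(\langle x-x_0,u\rangle\pm R)$. The answer $0$ is admissible everywhere for both functions. At every point, one of their gradients has norm $\delta$, because $\delta\le LR$. This settles (i). For (ii), use $M=\nabla f_\pm$ with $L=K$. For (iii), use $\mathcal S=\mathrm{Id}-\nabla f_\pm$ with $L=1$. ■

### 4.2 Strongly monotone case

**Theorem 4.2** *Assume* (H)*, and let $A$ be $\sigma$-strongly monotone, with $\sigma>0$ known. Let $x^*$ be its zero. Restart* (RPA-acc) *from its output, with a suitable budget $N=O(1+\sqrt{L/\sigma}+K/\sigma)$ per run. The output $x_i$ of the $i$-th run satisfies*
$$\operatorname{res}(x_i)\le2^{-i}\sigma\|x_0-x^*\|+C\delta.$$

**Proof.** By (1.3), such a budget gives $\operatorname{res}(x_i)\le\frac\sigma2\|x_{i-1}-x^*\|+C\delta$. Strong monotonicity gives $\sigma\|x_i-x^*\|\le\operatorname{res}(x_i)$. The result follows by induction. ■

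## 5 The nonconvex case

Let $f$ have an $L$-Lipschitz gradient, and let $f+\frac\sigma2\|\cdot\|^2$ be convex for a known $\sigma\in(0,L]$. Let $\varphi$ be proper, convex and lower semicontinuous. Set $\Psi=f+\varphi$ and $\operatorname{res}(x)=\operatorname{dist}(0,\nabla f(x)+\partial\varphi(x))$.

We define $x_i$ by applying (RPA-acc), started at $x_{i-1}$, to
$$\Psi_i=\Psi+\sigma\|\cdot-x_{i-1}\|^2.$$

**Theorem 5.1** *Assume $\Delta=\Psi(x_0)-\inf\Psi<+\infty$. Perform $n$ such runs, with a suitable budget $O(\sqrt{L/\sigma})$ per run. If $i\in\{1,\dots,n\}$ minimizes $\|x_i-x_{i-1}\|$, then*
$$\operatorname{res}(x_i)\le C\big(\sqrt{\sigma\Delta/n}+\delta\big).$$
*In particular, any accuracy $\varepsilon>0$ with $\varepsilon\ge2C\delta$ is reached in $O\big(\sqrt{L/\sigma}+\sqrt{L\sigma}\,\Delta/\varepsilon^2\big)$ evaluations.*

**Proof.** The smooth part of $\Psi_i$ is $\sigma$-strongly convex and has a $3L$-Lipschitz gradient. Set $r_i=\operatorname{dist}(0,\partial\Psi_i(x_i))$ and $d_i=\|x_i-x_{i-1}\|$. The minimizer of $\Psi_i$ lies within $d_i+r_i/\sigma$ of $x_{i-1}$.

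Let $C_0$ be the constant in (1.3). A budget $O(\sqrt{L/\sigma})$ ensures $r_i\le\frac18(\sigma d_i+r_i)+C_0\delta$, that is,

$$r_i\le\tfrac17\sigma d_i+\tfrac87C_0\delta.$$

By convexity of $\Psi_i$ and Young's inequality,

$$\Psi(x_{i-1})-\Psi(x_i)\ge\sigma d_i^2-r_id_i\ge\frac\sigma2d_i^2-\frac{C_0^2\delta^2}\sigma.$$

Summing gives $\min_i(\sigma d_i)^2\le2\sigma\Delta/n+2C_0^2\delta^2$. We conclude with $\operatorname{res}(x_i)\le r_i+2\sigma d_i$. ■

The leading term $\sqrt{L\sigma}\,\Delta/\varepsilon^2$ is the one obtained with exact gradients in [12].

## 6 Vanishing errors, random errors, prescribed outputs

### 6.1 Vanishing errors and random errors

To remove the horizon, run (RPA-acc) successively with $N=2^i$, $i\ge3$, always from $x_0$. Run $i$ receives the evaluations numbered $2^i,\dots,2^{i+1}-1$, and unused evaluations are discarded. For $k\ge15$, let $\hat x_k$ be the output of the last run whose allotment has ended after $k$ evaluations.

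**Theorem 6.1** *Assume* (H)*, and suppose that $A$ has a zero within distance $R$ of $x_0$.*

(i) *For all $k\ge15$,*
$$\operatorname{res}(\hat x_k)\le C\Big(\frac{LR}{k^2}+\frac{KR}k+\max_{k/4\le j\le k}\|e_j\|\Big).$$
*In particular, $\operatorname{res}(\hat x_k)\to0$ whenever $e_k\to0$.*

(ii) *Suppose that the errors in one run of* (RPA-acc) *are random, with $\mathbb E\|e_k\|^2\le\delta^2$. They may be biased and dependent. If $\nu$ is drawn uniformly from $\mathcal T$, independently of the run, then*
$$\big(\mathbb E\operatorname{res}(x_\nu)^2\big)^{1/2}\le C\Big(\frac{LR}{N^2}+\frac{KR}N+\delta\Big).$$

**Proof.** The run producing $\hat x_k$ has $2^i>k/4$, so (i) follows from (1.3). For (ii), take expectations in Theorem 3.1 (i), and use Theorem 3.1 (iii). ■

**Remark 6.1** For smooth convex minimization, one algorithm thus gives $\nabla f(\hat x_k)\to0$ under the error condition of [1], now imposed on the gradients themselves. The same algorithm has the optimal rate $O(1/k^2)$ whenever $\|e_k\|=O(1/k^2)$, a condition which allows $\sum_kk\|e_k\|=+\infty$. We make no claim about the convergence of the points $\hat x_k$.

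### 6.2 Methods with a prescribed output

Consider a method with fixed real coefficients,

$$x_k=x_0-\frac1L\sum_{i=1}^kh_{k,i}\,\widetilde\nabla f(x_{i-1}),\qquad k=1,\dots,N,\tag{6.1}$$

whose output is $x_N$. With parameters fixed in advance, this form includes the heavy ball and Nesterov methods, the method of [11], Halpern's iteration and recursive regularization. It also includes any fixed average of their iterates.

**Theorem 6.2** *Let $\mathcal H$ be infinite-dimensional and $\kappa\ge2$. Suppose that* (6.1) *satisfies*
$$\|\nabla f(x_N)\|\le LR/\kappa+Z\delta$$
*for all $R,\delta\ge0$, all convex $f$ with $L$-Lipschitz gradient and a minimizer within distance $R$ of $x_0$, and all errors bounded by $\delta$. Then*
$$Z^2\ge\tfrac18(\log_2\kappa-1).$$

**Proof.** Normalize $L=1$ and $x_0=0$. Set $h_i=h_{N,i}$ and $H_k=1+\sum_{i>k}|h_i|$. For $G>0$, let $\phi_G$ be a primitive of $\xi\mapsto\max\{-G,\min\{\xi,G\}\}$. Let $(u_n)$ be an orthonormal sequence.

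First take $f(x)=\phi_1(\langle x,u_1\rangle-H_0)$, with no errors. Then $\|x_N\|\le H_0-1$, so $\|\nabla f(x_N)\|=1$. The hypothesis forces $H_0\ge\kappa$.

Starting from $k=0$, divide the indices into consecutive blocks $\{k+1,\dots,k'\}$, where $k'$ is the first index with $H_k/H_{k'}\ge2$. Discard the final incomplete block, if there is one. Write $r_n=H_k/H_{k'}$ for the ratio of block $n$. Since $H_N=1$,

$$\sum_n\log_2r_n\ge\log_2\kappa-1.$$

Set $r_n'=H_{k'-1}/H_{k'}$, so that $r_n<2r_n'$. We choose *active* indices and a slope $G_n$ for each block.

- If $r_n'\le2$, the whole block is active and $G_n=1/2$.
- If $r_n'>2$, only $k'$ is active and $G_n=(r_n'-1)/2$.

In both cases,

$$\log_2r_n\le8G_n^2,\qquad\frac12\sum_{i\text{ active in block }n}|h_i|\ge G_nH_{k'}.$$

Now take $f(x)=\sum_n\phi_{G_n}(\langle x,u_n\rangle)$, which is minimized at $x_0$. At an active index $i$ of block $n$, choose the error along $u_n$ so that the $n$-th coordinate of the answer equals $\frac12\operatorname{sign}h_i$. All other errors are zero.

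Before the first active index of block $n$, all answers have $n$-th coordinate zero. Hence each error has norm at most $1$. Indeed, the corresponding coordinate of the true gradient is bounded by $1/2$ in the first case, and is zero in the second.

After block $n$, the $n$-th coordinates of the answers are exact and bounded by $G_n$. Therefore

$$|\langle x_N,u_n\rangle|\ge G_nH_{k'}-G_n(H_{k'}-1)=G_n.$$

It follows that $\|\nabla f(x_N)\|^2=\sum_nG_n^2\ge\frac18(\log_2\kappa-1)$. The hypothesis, applied with $R=0$ and $\delta=1$, gives the claim. ■

## 7 Concluding remarks

Under additive errors, the optimal residual rate and the optimal error level can be attained together, up to absolute constants, for smooth convex minimization, Lipschitz monotone equations and nonexpansive maps. For smooth convex minimization, Theorem 6.2 shows that no choice of fixed coefficients achieves this at a prescribed iterate. A fixed linear scheme followed by one selection does achieve it.

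The result concerns orders of complexity. The branching number is $2^{68}$ and we have not tried to reduce it, so we report no numerical experiments. Two questions remain open. The first is to find a method with the same guarantee and moderate constants. The second is to determine the smallest coefficient of $\delta$ that is compatible with the optimal order in $N$.

## References

[1] S. ADLY, H. ATTOUCH, M. H. LE, *First order inertial optimization algorithms with threshold effects associated with dry friction*, preprint, July 2021.

[2] Z. ALLEN-ZHU, *How to make the gradients small stochastically: even faster convex and nonconvex SGD*, NeurIPS, 2018.

[3] A. D'ASPREMONT, *Smooth optimization with approximate gradient*, SIAM J. Optim., 19 (2008), pp. 1171–1183.

[4] H. ATTOUCH, Z. CHBANI, J. PEYPOUQUET, P. REDONT, *Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity*, Math. Program., 168 (2018), pp. 123–175.

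[5] R. S. BURACHIK, C. A. SAGASTIZÁBAL, B. F. SVAITER, *ε-enlargements of maximal monotone operators: theory and applications*, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, pp. 25–43.

[6] L. CHEN, L. LUO, *Near-optimal algorithms for making the gradient small in stochastic minimax optimization*, J. Mach. Learn. Res., 25 (2024).

[7] Y. CHEN, G. LAN, Y. OUYANG, *Accelerated schemes for a class of variational inequalities*, Math. Program., 165 (2017), pp. 113–149.

[8] O. DEVOLDER, F. GLINEUR, Y. NESTEROV, *First-order methods of smooth convex optimization with inexact oracle*, Math. Program., 146 (2014), pp. 37–75.

[9] J. DIAKONIKOLAS, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, COLT, 2020.

[10] S. FITZPATRICK, *Representing monotone operators by convex functions*, Proc. Centre Math. Anal. Austral. Nat. Univ., 20 (1988), pp. 59–65.

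[11] D. KIM, J. A. FESSLER, *Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions*, J. Optim. Theory Appl., 188 (2021), pp. 192–219.

[12] G. LAN, Y. OUYANG, Z. ZHANG, *Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization*, Math. Program., (2026).

[13] S. LEE, D. KIM, *Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems*, NeurIPS, 2021.

[14] F. LIEDER, *On the convergence rate of the Halpern-iteration*, Optim. Lett., 15 (2021), pp. 405–418.

[15] A. S. NEMIROVSKY, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[16] J. PARK, E. K. RYU, *Exact optimal accelerated complexity for fixed-point iterations*, ICML, 2022.

[17] M. SCHMIDT, N. LE ROUX, F. BACH, *Convergence rates of inexact proximal-gradient methods for convex optimization*, NIPS, 2011.

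[18] M. V. SOLODOV, B. F. SVAITER, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999), pp. 323–345.

[19] P. TSENG, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., 38 (2000), pp. 431–446.

[20] A. VASIN, A. GASNIKOV, *Applying potential theory to lower bounds for gradient methods with a relative error oracle*, arXiv:2611.38643, (2026).

[21] T. YOON, E. K. RYU, *Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm*, ICML, 2021.
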